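\documentclass[reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pb}{\bar P_n}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\mfb}{\mathfrak b}

\title[Rate-Preserving One-Step TMLE]{A one-step TMLE that preserves every nuisance rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The robustness of Targeted Maximum Likelihood Estimation (TMLE) depends on the accuracy of each nuisance estimate \emph{after} targeting. We show that targeting can be made to preserve all of these accuracies at once, for any parameter whose efficient influence function is bounded on the model. With high probability, a one-step TMLE whose loss weights are chosen by a doubling rule stops after polynomially many steps, and leaves the excess risk of each nuisance below a constant multiple of its own initial excess risk, plus $O(\log n/n)$. No consistency of the initial estimates and no nondegeneracy of the influence function is assumed. The plug-in estimator therefore inherits the double or multiple robustness of the second-order remainder, up to logarithmic factors. An extension yields one fit that is simultaneously efficient for an infinite family of parameters under product-rate conditions. We also show that the reweighting is needed: for the average treatment effect on the treated, the usual one-step TMLE can be inconsistent when either nuisance is initialized at the truth.
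\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Targeted Maximum Likelihood Estimation (TMLE) updates a collection of nuisance estimates until they solve the empirical efficient influence function (EIF) equation, and then evaluates the parameter at the result \cite{vdLRubin}. It is valued for two properties. It is a plug-in method, so estimates computed from one fit are compatible with each other and with the model. It is also expected to be doubly or multiply robust, because its bias is a second-order remainder that often involves only products of the errors of different nuisances. Double machine learning (DML) has the second property without the first \cite{DML}, and product rates are optimal among methods that treat the nuisance estimates as black boxes \cite{JinSyrgkanis}.

For TMLE, the second property does not follow from the form of the remainder alone. The remainder is evaluated at the targeted nuisances, while the available rates concern the initial ones. A proof must show that targeting stops, and that it does not transfer error from a poorly estimated nuisance to a well estimated one. This is straightforward for the average treatment effect (ATE), where only the outcome regression is updated. It is much less clear when several nuisances are updated and the direction in which each moves depends on the others. This happens for the average treatment effect on the treated (ATT), for other weighted average treatment effects (WATEs) \cite{WangLiuYang}, and for likelihood-based mediation analysis \cite{Mediation}.

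Existing results address parts of this problem. Van der Laan \cite[Appendix A]{vdLFinite} proves that a bounded number of targeting iterations preserves the initial rate, and notes that the fully iterated TMLE is harder to analyze. A single iteration nearly solves the EIF equation when the nuisances converge faster than $n^{-1/4}$ \cite{vdLHAL}. Li and Gan \cite{LiGan} study convergence of the iterations as an optimization problem. The lack of rate-preservation results for iterative targeting is pointed out in \cite{Calibration}, where the issue is avoided for linear functionals by calibrating a DML estimator. A doubly robust plug-in estimator for linear functionals is given in \cite{CLearner}, and procedures that target many parameters with one fit are developed in \cite{vdLGruber,Rytgaard,KDPE}.

Our starting point is the work of Liu, Lopatto, and Malenica \cite{LLM}. They analyze the one-step TMLE of van der Laan and Gruber \cite{vdLGruber}, which follows the universal least favorable path (ULFP). For WATEs, they derive both the convergence of targeting and the control of the remainder from conditions on the initial estimate. They require it to lie in a small uniform neighborhood of the truth, with every nuisance converging at rate $o_p(n^{-1/4})$. Their result therefore leaves open whether the estimator is doubly robust, and whether a complete analysis is possible for general parameters.

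We answer both questions. The usual one-step TMLE is not doubly robust. All nuisances move along the ULFP for the same length of time, and this time is set by the worst of them. For every WATE whose EIF has a nonzero propensity component, the estimator can be inconsistent even when it starts from the true propensity score. For the ATT, it can also be inconsistent when it starts from the true outcome regression. A version of this path is used for the ATT in standard software \cite{tmlePackage}.

Our main result is a remedy that works for general parameters. Give the $j$-th nuisance a weight $w_j$, initially $1/n$, and follow the ULFP for the criterion $\sum_j\ell_j/w_j$, where $\ell_j$ is the log-likelihood of that nuisance. Whenever the empirical gain in some $\ell_j$ exceeds $w_j$, double $w_j$ and start again. We prove that, with high probability, this procedure stops and that with $K$ nuisances
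\[
\text{final excess risk of nuisance }j\ \le\ 12K\cdot(\text{its initial excess risk})+O(\log n/n)
\]
for every $j$, however poor the other initial estimates are. The conditions concern only the loss functions and the boundedness of the EIF. To our knowledge, this is the first general targeting procedure shown both to terminate and to preserve each nuisance rate separately. We then extend it to finite and infinite families of parameters, where compatibility of the estimates matters most. There the usual direction of travel depends on the data at every step. We instead steer toward a rounded preliminary estimate, which keeps the set of possible paths small.

Several ingredients are borrowed. The ULFP and its small-step implementation are from \cite{vdLGruber}. Doubling an unknown scale is standard in online learning \cite{CesaBianchi}, and bounding the number of steps by the available gain in a loss is familiar from boosting and multicalibration \cite{Multicalibration}. The concentration step is the usual one for oracle inequalities over finite families \cite{vdVDvdL}. The new point is to reweight the losses by their own observed gains.

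The paper is arranged as follows. Section~\ref{s:notation} describes the setting. Section~\ref{s:main} defines the procedure and states the oracle inequality (Theorem~\ref{t:main}), its consequences for estimation (Theorem~\ref{t:est} and Corollary~\ref{c:rates}), the application to WATEs (Theorem~\ref{t:wate}), and the failure of fixed weights (Theorem~\ref{t:fail}). The appendices contain the proofs.

\section{Notation and Preliminaries}\label{s:notation}

Let $O_1,\dots,O_n$ be independent with law $P^*$, and let $\P_n$ be their empirical measure. We write $\E^*$ for expectation under $P^*$. Each observation $O$ contains a covariate $X$, which takes values in an arbitrary measurable space and may be constant. Its law is estimated by $Q_n=n^{-1}\sum_i\delta_{X_i}$. All maps are assumed measurable.

Initial estimates are computed from auxiliary data that are independent of the sample. Let $\mathcal G_n$ be generated by the auxiliary data and $X_1,\dots,X_n$. We call an object \emph{fixed} if it is $\mathcal G_n$-measurable, and conditional probabilities are taken given $\mathcal G_n$. Conditionally, the observations are independent with average law
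\[
\Pb[f]=\frac1n\sum_{i=1}^n\int f(o)\,dP^*(o\mid X=X_i).
\]
This is the setting of one fold in cross-fitting. The asymptotic expansions below pass to the cross-fitted estimator by averaging over a bounded number of folds.

\subsection{Statistical Model}
The nuisance is $U=(u_1,\dots,u_K)\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_K$. Its true value is $U^*\in\mathcal U$, and the initial estimate $U^0\in\mathcal U$ is fixed. The $j$-th component has a criterion $\ell_j(u_j)$, which is a function of $o$ such as a conditional log-likelihood. Its excess risk and empirical gain are
\[
R_j(u_j)=\Pb[\ell_j(u_j^*)-\ell_j(u_j)],\qquad
G_j(U)=\P_n[\ell_j(u_j)-\ell_j(u_j^0)].
\]

\subsection{Efficient Influence Functions}
Consider real parameters indexed by a countable set $\Gamma$, and let $\|\cdot\|_\Gamma$ be the supremum norm over $\Gamma$. We write $\psi_\gamma^*$ for the true value and $\Psi_\gamma(U)\in[-1,1]$ for the plug-in value at $(Q_n,U)$. Let
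\[
D_\gamma(U)=\sum_{j=1}^K D_{\gamma,j}(U)
\]
be the EIF with the marginal $Q_n$ held fixed, split into one score for each nuisance. It is convenient to allow the EIF to be multiplied by a positive scalar, whose value at $U^*$ is denoted by $\Omega_\gamma$. Formally, we use only that the maps $\Psi_\gamma,D_{\gamma,j}$ and the numbers $\Omega_\gamma$ are fixed, that $\Pb[D_\gamma(U^*)]=0$, and that $\Omega_{\min}=\inf_\gamma\Omega_\gamma>0$.

Define the remainder and the oracle estimator by
\[
\Rem_\gamma(U)=\Omega_\gamma\big(\Psi_\gamma(U)-\Psi_\gamma(U^*)\big)+\Pb[D_\gamma(U)],
\qquad
\psi_\gamma^\circ=\Psi_\gamma(U^*)+\frac{\P_n[D_\gamma(U^*)]}{\Omega_\gamma}.
\]
The oracle is the debiased estimator that uses the true nuisances, and it is our benchmark for efficiency. If $X$ is constant, then $\psi_\gamma^\circ-\psi_\gamma^*$ is exactly the empirical mean of the true EIF. The definitions give
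\begin{equation}\label{e:identity}
\P_n[D_\gamma(U)]=\Omega_\gamma\big(\psi_\gamma^\circ-\Psi_\gamma(U)\big)+\Rem_\gamma(U)+(\P_n-\Pb)[D_\gamma(U)-D_\gamma(U^*)].
\end{equation}

\subsection{Weighted Average Treatment Effects}\label{s:wate}
In our main example, $O=(X,A,Y)$ with $A$ and $Y$ binary. There are two nuisances: the outcome regression $q=(q_1,q_0)$ and the propensity score $e$. Set $\tau=q_1-q_0$. For a weight function $\lambda$, let $\Omega_\lambda^*=\E^*[\lambda(e^*)]$, $\Omega_\lambda=Q_n[\lambda(e^*)]$, and
\[
\psi_\lambda^*=\frac{\E^*[\lambda(e^*)\tau^*]}{\Omega^*_\lambda},\qquad
\Psi_\lambda(U)=\frac{Q_n[\lambda(e)\tau]}{Q_n[\lambda(e)]}.
\]
The choices $\lambda(e)=1$, $e$, and $e(1-e)$ give the ATE, the ATT, and the overlap effect. The components of the fixed-marginal EIF, multiplied by $Q_n[\lambda(e)]$, are
\begin{align*}
D_{\lambda,q}(U)&=\lambda(e)\Big(\frac{A(Y-q_1)}{e}-\frac{(1-A)(Y-q_0)}{1-e}\Big),\\
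D_{\lambda,e}(U)&=\lambda'(e)\big(\tau-\Psi_\lambda(U)\big)(A-e).
\end{align*}
We also set
\[
\sM_\lambda(U)=\lambda(e)+\lambda'(e)(A-e),\qquad
\sN_\lambda(U)=D_{\lambda,q}(U)+\tau\,\sM_\lambda(U).
\]
The EIF at $P^*$ in the full nonparametric model is
\[
D_{\full,\lambda}=\big(\sN_\lambda(U^*)-\psi_\lambda^*\sM_\lambda(U^*)\big)/\Omega_\lambda^*.
\]
See \cite{WangLiuYang,LLM} for these formulas.

\section{Main Results}\label{s:main}

\subsection{Assumptions}
We make two assumptions. The first says that the excess risk controls the variability of the criterion. The second says that each nuisance can be moved a short distance along its score. Neither involves the initial estimate. Let
\[
\rho(z)=\frac{z^2}{2+|z|}.
\]

\begin{assumption}\label{a:margin}
There is $\kappa\ge1$ such that $\Pb[\rho(\ell_j(u_j^*)-\ell_j(u_j))]\le\kappa R_j(u_j)$ for all $j$ and all $u_j\in\mathcal U_j$.
\end{assumption}

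\begin{assumption}\label{a:score}
There is $B\ge1$ such that, for all $\gamma$, $j$, and $|t|\le1/(2B)$, there is a fixed map $\Phi^t_{\gamma,j}\colon\mathcal U\to\mathcal U_j$ satisfying
\[
|D_{\gamma,j}(U)|\le B,\qquad
\big|\ell_j(\Phi^t_{\gamma,j}(U))-\ell_j(u_j)-tD_{\gamma,j}(U)\big|\le B^2t^2
\]
$\Pb$-almost surely, for every $U\in\mathcal U$.
\end{assumption}

For a log-likelihood, these assumptions reduce to boundedness of the score. A nuisance that appears in a denominator of the EIF must also be kept away from zero during targeting. For this we use a rescaled logistic link, as in \cite{Balzer}. Given $0\le l_-<l_+$, let
\[
\sigma(y)=l_-+\frac{l_+-l_-}{1+\exp(-y)},
\]
and let $S$ be a primitive of $\sigma$. The three cases below may be mixed across components.

\begin{lemma}\label{l:examples}
Let $Z$ and $W$ be functions of $O$, with $X$ a function of $W$, and let $B_0\ge1$. Assumptions~\ref{a:margin} and~\ref{a:score} hold for the $j$-th component in each of the following cases.
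\begin{enumerate}
\item \textup{(Conditional densities.)} $\mathcal U_j$ consists of the conditional densities $p$ of $Z$ given $W$ that are positive wherever the true one is, and $\ell_j(p)=\log p(Z\mid W)$. Each $D_{\gamma,j}(U)$ is a function of $(Z,W)$ bounded by $B_0$, with mean zero given $W$ under $p$.
\item \textup{(Bounded regressions.)} $Z\in[0,1]$, $l_+\le1$, and $\mathcal U_j$ consists of the bounded functions $f(W)$. The true regression is $\E^*[Z\mid W]=\sigma(f^*)$, and $\ell_j(f)=Zf-S(f)$. Each $D_{\gamma,j}(U)$ has the form $v(W)(Z-\sigma(f))$ with $|v|\le B_0$.
\item \textup{(Bounded conditional densities.)} $l_-<1<l_+$, $\nu$ is a probability measure, and $\mathcal U_j$ consists of the bounded functions $f(z,w)$ for which $p=\sigma(f)$ is a conditional $\nu$-density. The true density is $\sigma(f^*)$, and $\ell_j(f)=f(Z,W)-\int S(f(z,W))\,d\nu(z)$. The scores are as in \textup{(1)}.
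\end{enumerate}
In \textup{(1)}, $\kappa=1$ and $B=B_0$. In \textup{(2)} and \textup{(3)}, the constants depend only on $B_0$, $l_\pm$, and $\|f^*\|_\infty$. In these two cases, $R_j(f)$ is at least a constant multiple of the mean square of $\sigma(f)-\sigma(f^*)$, and the reverse bound holds with a constant depending also on $\|f\|_\infty$.
\end{lemma}

\subsection{The Targeting Procedure}
A \emph{steering rule} is a map $\pi\colon\mathcal U\to\Gamma\times\{-1,1\}$. It specifies which parameter to move and in which direction. If $\pi(U)=(\gamma,s)$, we write $D^\pi(U)=sD_\gamma(U)$. For a single parameter, we will only need the two constant rules.

Choose a tolerance $\zeta\in(0,1]$ and a step size $0<\eps\le\zeta/(2B^2)$. For $w\in(0,\infty)^K$, set $|w|=\sum_jw_j$ and $h=\eps/(\zeta+|w|)$. The path associated with $(\pi,w)$ is the sequence $U_k=(u_{1,k},\dots,u_{K,k})$ defined by
\begin{equation}\label{e:path}
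U_0=U^0,\qquad u_{j,k+1}=\Phi_{\gamma,j}^{shw_j}(U_k),\quad\text{where }(\gamma,s)=\pi(U_k).
\end{equation}

\begin{definition}[Self-weighted TMLE]\label{d:alg}
Given a rule $\pi$, set $w_1=\dots=w_K=1/n$. A \emph{run} examines the points $U_0,U_1,\dots$ of \eqref{e:path} in order, as follows.
\begin{enumerate}
\item If $G_j(U_k)>w_j$ for some $j$, double the first such $w_j$ and begin a new run from $U^0$.
\item Otherwise, if $\P_n[D^\pi(U_k)]\le\zeta$, stop and return $\hat U=U_k$.
\item Otherwise, proceed to $U_{k+1}$.
\end{enumerate}
\end{definition}

For a constant rule, \eqref{e:path} is the small-step ULFP of \cite{vdLGruber} for the criterion $\sum_j\ell_j/w_j$. The output is then an ordinary one-step TMLE for a reweighted loss.

\subsection{Results}
The first theorem shows that the procedure stops and preserves the accuracy of each nuisance. The steering rule may be chosen after looking at the sample.

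\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:margin} and~\ref{a:score} hold, that $n\ge8$, and that $R_j(u_j^0)\le n$ for all $j$. Let $\Pi$ be a fixed collection of at most $\exp(H)$ steering rules, and let $\hat\pi\in\Pi$ depend on the data in any way. Given $\alpha\in(0,1)$, set
\[
L=H+K\log(5\log n)+\log\frac{10K^3n}{\alpha\eps^2},
\]
and suppose that $\zeta\ge32\kappa BKL/n$.

Then, with conditional probability at least $1-\alpha$, the self-weighted TMLE with rule $\hat\pi$ stops after at most $5K\log n$ runs of at most $10K^2n/\eps^2$ steps each, and
\begin{equation}\label{e:oracle}
R_j(\hat u_j)\le r_j:=12K\,R_j(u_j^0)+\frac{32\kappa KL}{n}\qquad\text{for every }j=1,\dots,K.
\end{equation}
\end{theorem}

The scores may vanish, and they need not be continuous in $U$. For constant $K,\kappa,B$ and $H=o(n^{1/4})$, the choices $\zeta=n^{-3/4}$ and $\eps=\alpha=1/n$ are admissible for all large $n$. In particular, the procedure needs no information about the nuisance rates.

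We turn to estimation. For a family of parameters, we steer toward a bounded vector $\theta=(\theta_\gamma)_{\gamma\in\Gamma}$, which we call an \emph{anchor}. Let $\pi_\theta(U)$ be the first pair $(\gamma,s)$, in a given enumeration, such that
\begin{equation}\label{e:steer}
s\big(\theta_\gamma-\Psi_\gamma(U)\big)\ge\tfrac12\|\theta-\Psi(U)\|_\Gamma.
\end{equation}
Let $\mathcal V=\{U:R_j(u_j)\le r_j\text{ for all }j\}$, and define
\[
\beta=\sup_{\gamma\in\Gamma,\ U\in\mathcal V}\Big\{|\Rem_\gamma(U)|+\sqrt{2L/n}\,\|D_\gamma(U)-D_\gamma(U^*)\|_{L^2(\Pb)}\Big\}+\frac{4KBL}{n}.
\]
Up to the factor $L$, this is the usual bound on the distance between a DML estimator and the oracle when the nuisance risks are $r_1,\dots,r_K$. It does not involve the output of the procedure.

\begin{theorem}\label{t:est}
Under the hypotheses of Theorem~\ref{t:main}, each of the following holds with conditional probability at least $1-3\alpha$.
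\begin{enumerate}
\item Let $\Gamma$ have one element, and use the constant rule whose sign is that of $\P_n[D(U^0)]$, so that $H=\log2$. If a step of \eqref{e:path} changes $\P_n[D(U)]$ by at most $2\zeta$, then
\[
|\P_n[D(\hat U)]|\le\zeta,\qquad|\Psi(\hat U)-\psi^\circ|\le(\zeta+\beta)/\Omega_{\min}.
\]
\item Let $\Gamma$ be arbitrary, and use the rule $\pi_\theta$ for a data-dependent anchor $\theta$ taking values in a fixed set of size at most $\exp(H)$. Then
\[
\|\Psi(\hat U)-\psi^\circ\|_\Gamma\le3\|\theta-\psi^\circ\|_\Gamma+2(\zeta+\beta)/\Omega_{\min}.
\]
\end{enumerate}
\end{theorem}

An anchor can be built from any preliminary estimator $\tilde\theta\in[-2,2]^\Gamma$, such as a DML estimator, whose coordinates need not be compatible. When $\Gamma$ is finite, it suffices to round $\tilde\theta$. When $\Gamma$ is infinite, we take a few coordinates from $\tilde\theta$ and the remaining detail from a fixed estimate $\theta'\in[-2,2]^\Gamma$, computed on the auxiliary data. Given a fixed map $\iota\colon\Gamma\to\Gamma$ with at most $m$ values, set
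\begin{equation}\label{e:anchor}
\theta_\gamma=\theta'_\gamma+n^{-1}\big\lfloor n(\tilde\theta_{\iota(\gamma)}-\theta'_{\iota(\gamma)})\big\rfloor .
\end{equation}
For this anchor we may take $H=m\log(8n+1)$.

\begin{corollary}\label{c:rates}
Suppose that Assumptions~\ref{a:margin} and~\ref{a:score} hold with $K,\kappa,B$ independent of $n$, and that $\Omega_{\min}$ is bounded away from zero. Take $\zeta=n^{-3/4}$ and $\eps=1/n$. Suppose that, for a constant $C$, a set $\mathcal I$ of pairs of indices, and all $\gamma$ and $U$,
\begin{equation}\label{e:product}
\begin{split}
|\Rem_\gamma(U)|&\le C\sum_{(j,l)\in\mathcal I}\sqrt{R_j(u_j)R_l(u_l)},\\
\Pb\big[(D_\gamma(U)-D_\gamma(U^*))^2\big]&\le C\sum_jR_j(u_j).
\end{split}
\end{equation}
Let $R_j(u_j^0)=O_p(\delta_j^2)$ for deterministic sequences $\delta_j\in[0,1]$, and set $\bar\delta=\max_j\delta_j$.
\begin{enumerate}
\item For a single parameter, use the constant rule of Theorem~\ref{t:est}\textup{(1)}, and suppose that a step changes $\P_n[D(U)]$ by at most $C\eps$. Then $|\P_n[D(\hat U)]|\le n^{-3/4}$ with probability tending to one, and
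\[
\Psi(\hat U)-\psi^\circ=O_p\Big(\sum_{(j,l)\in\mathcal I}\delta_j\delta_l+\bar\delta\sqrt{\frac{\log n}{n}}+n^{-3/4}\Big).
\]
\item For a family, suppose that $\sum_{\mathcal I}\delta_j\delta_l=o(n^{-1/2})$, $\bar\delta\log n\to0$, and $\|\tilde\theta-\psi^\circ\|_\Gamma=o_p(n^{-1/2})$. Suppose that $\sqrt n(\theta'-\psi^\circ)$ is asymptotically uniformly equicontinuous in probability for a semimetric under which $\Gamma$ is totally bounded. Use the anchor \eqref{e:anchor}, with $\iota$ the projection onto a net of at most $\lceil\log n\rceil$ points whose mesh tends to zero. Then
\[
\|\Psi(\hat U)-\psi^\circ\|_\Gamma=o_p(n^{-1/2}).
\]
\end{enumerate}
\end{corollary}

For finite $\Gamma$, the equicontinuity condition holds trivially with $\theta'=0$. Part (1) allows $\delta_j=1$. It shows that $\Psi(\hat U)-\psi^\circ\to0$ in probability whenever each pair in $\mathcal I$ contains a consistently estimated nuisance.

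\begin{remark}
As an example with three nuisances, consider the mediation functional of \cite{TchetgenShpitser}, with binary $A$ and $Y$. Let $p_a$ be the $\nu$-density of a possibly continuous mediator given $A=a$ and $X$, and let $q$ be the regression of $Y$ on the mediator and $X$ among the treated. Then $\Psi(U)=Q_n[\int qp_0\,d\nu]$, and
\[
D(U)=\frac{Ap_0}{ep_1}(Y-q)+\frac{1-A}{1-e}\Big(q-\int qp_0\,d\nu\Big).
\]
Taking conditional expectations shows that $\Rem(U)$ is the $Q_n\otimes\nu$-integral of
\[
(q^*-q)\,p_0\Big(\frac{e^*p_1^*}{ep_1}-1\Big)+\frac{e-e^*}{1-e}\,q\,(p_0^*-p_0)+(q^*-q)(p_0-p_0^*).
\]
Use cases (1), (2), and (3) of Lemma~\ref{l:examples} for the outcome, treatment, and mediator, with links that keep $e$, $1-e$, and $p_a$ away from zero. Then \eqref{e:product} holds with $\mathcal I$ the pairs of distinct indices. The plug-in estimator is therefore consistent whenever two of the three initial risks tend to zero and the third is bounded.
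\end{remark}

\begin{remark}
The results have some limitations. The scores must be bounded, and the constant in \eqref{e:oracle} grows with $K$. We do not know whether the logarithms can be removed; when a nuisance is inconsistent, the best rate we prove is $\sqrt{\log n/n}$. In the anchored case, we prove that the individual EIF equations hold only up to the order of the distance to the oracle. Specifically, for each $\gamma$, Appendix~\ref{s:proof-est} gives $|\P_n[D_\gamma(\hat U)]|\le\Omega_\gamma|\Psi_\gamma(\hat U)-\psi_\gamma^\circ|+\beta$ outside a further event of conditional probability $2\alpha$.
\end{remark}

\subsection{Weighted Average Treatment Effects}
Let $\eta\in(0,1/4)$ and $C_0\ge1/\eta$ be constants. Let $\Lambda$ be the set of $\lambda\in C^3([\eta,1-\eta])$ such that $\lambda\ge1/C_0$ and such that $\lambda$ and its first three derivatives are bounded by $C_0$. We treat $q$ by case (1) of Lemma~\ref{l:examples}, and $e$ by case (2) with $(l_-,l_+)=(\eta,1-\eta)$. We again take $\zeta=n^{-3/4}$ and $\eps=1/n$.

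\begin{theorem}\label{t:wate}
Suppose that $e^*$ and $e^0$ take values in $[2\eta,1-2\eta]$, and that $q_1^0$ and $q_0^0$ take values in $[\eta,1-\eta]$. Suppose that the $L^2(P_X^*)$ errors of $e^0$ and $q^0$ are $O_p(\delta_e)$ and $O_p(\delta_q)$, where $\delta_e,\delta_q\in[0,1]$.
\begin{enumerate}
\item Let $\lambda\in\Lambda$, and set $\chi=0$ if $\lambda$ is affine and $\chi=1$ otherwise. The self-weighted TMLE satisfies $|\P_n[D_\lambda(\hat U)]|\le n^{-3/4}$ with probability tending to one, and
\[
\Psi_\lambda(\hat U)-\psi_\lambda^*=\P_n[D_{\full,\lambda}]+O_p\Big(\delta_e\delta_q+\chi\delta_e^2+(\delta_e+\delta_q)\sqrt{\frac{\log n}{n}}+n^{-3/4}\Big).
\]
\item Suppose that $\delta_e(\delta_e+\delta_q)=o(n^{-1/2})$ and $\delta_q\log n\to0$. Let $\tilde\theta_\lambda=\P_n[\sN_\lambda(U^0)]/\P_n[\sM_\lambda(U^0)]$, truncated to $[-2,2]$ and set to zero if undefined. Let $\theta'$ be the same statistic computed from $n$ auxiliary observations independent of $U^0$. Use the anchor of Corollary~\ref{c:rates}\textup{(2)}, with the $C^2$ metric on a countable dense set $\Gamma\subset\Lambda$. Then the single fit $\hat U$ is efficient for all weights simultaneously:
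\[
\sup_{\lambda\in\Lambda}\big|\Psi_\lambda(\hat U)-\psi_\lambda^*-\P_n[D_{\full,\lambda}]\big|=o_p(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The product-rate conditions here are those obtained in \cite{WangLiuYang} for estimators that are not of plug-in form. In contrast to \cite{LLM}, the initial estimate need not be continuous or uniformly close to the truth, and the outcome regression may converge at an arbitrarily slow polynomial rate. For the ATT, the bound in (1) matches the black-box lower bound $\delta_e\delta_q+n^{-1/2}$ of \cite{JinSyrgkanis}, up to a factor of at most $\sqrt{\log n}$ in the second term.

Our last result shows that the weights must depend on the data. Let $\lambda\in\Lambda$ and drop it from the subscripts. Define
\begin{gather*}
F_1(U)=\frac{q_1(1-q_1)\lambda(e)}{e},\qquad F_0(U)=-\frac{q_0(1-q_0)\lambda(e)}{1-e},\\
F_e(U)=e(1-e)\lambda'(e)(\tau-\Psi(U)).
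\end{gather*}
For $w=(w_q,w_e)$ with nonnegative entries summing to one, the ULFP for the weighted log-likelihood is the solution of
\begin{equation}\label{e:ode}
\frac{d}{dt}U_t=F^w(U_t),\qquad U_0=U^0,\qquad F^w=(w_qF_1,w_qF_0,w_eF_e).
\end{equation}
When $w=(1/2,1/2)$, this is the path of \cite{LLM} up to a change of time, which does not affect the estimator.

Let $F_1^*,F_0^*,F_e^*$, and $F^{w,*}$ denote these fields at $U^*$, with $\psi^*$ in place of $\Psi(U^*)$. For a triple $\Delta=(\Delta_1,\Delta_0,\Delta_e)$ of bounded functions of $X$, set
\[
J[\Delta]=\E^*\big[\lambda(e^*)(\Delta_1-\Delta_0)+\lambda'(e^*)(\tau^*-\psi^*)\Delta_e\big],\qquad
\Delta^w=\Delta-\frac{J[\Delta]}{J[F^{w,*}]}F^{w,*}.
\]
With $c_1(e)=\lambda(e)/e-\lambda'(e)$ and $c_0(e)=\lambda(e)/(1-e)+\lambda'(e)$, define
\[
\mfb_w(\Delta)=\frac1{\Omega^*}\E^*\Big[\Delta_e^w\big(c_1(e^*)\Delta_1^w+c_0(e^*)\Delta_0^w\big)-\frac12\lambda''(e^*)(\tau^*-\psi^*)(\Delta_e^w)^2\Big].
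\]
Targeting turns an initial error in the direction $\Delta$ into one in the direction $\Delta^w$. The point is that $\Delta_e^w$ is typically nonzero even if $\Delta_e=0$.

\begin{theorem}\label{t:fail}
Suppose that $q_1^*,q_0^*,e^*$ take values in $[2\eta,1-2\eta]$, and that $\lambda'(e^*)(\tau^*-\psi^*)$ is not almost surely zero.
\begin{enumerate}
\item For each bounded $\Delta$ there are $t_0,\delta_0,C>0$ with the following property. Let $\delta=\delta_n\in[0,\delta_0]$ and $w=w_n$ be deterministic, and let $U^0=U^*+\delta\Delta$. Then \eqref{e:ode} has a unique solution on $[-t_0,t_0]$. With probability tending to one, the equation $\P_n[D(U_t)]=0$ has a root in this interval, and every such root $\hat t$ satisfies
\[
\big|\Psi(U_{\hat t})-\psi^*-\P_n[D_{\full}]-\delta^2\mfb_w(\Delta)\big|\le C\delta^3+o_p(n^{-1/2}).
\]
\item There is $\Delta$ with $\Delta_e=0$ such that $\inf_{w_e\ge1/2}|\mfb_w(\Delta)|>0$.
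\item For the ATT, there is $\Delta$ with $\Delta_1=\Delta_0=0$ such that $\inf_{w_q\ge1/2}|\mfb_w(\Delta)|>0$.
\end{enumerate}
\end{theorem}

Taking $\delta$ to be a small constant shows that the usual one-step TMLE can be inconsistent with one nuisance exactly correct. Taking $\delta=n^{-1/4}$ gives a bias of order $n^{-1/2}$, so the rate condition of \cite{LLM} cannot be weakened to a product condition. For the ATT, every deterministic sequence of weights falls under (2) or (3) along a subsequence, so no such sequence is doubly robust. In the same examples, Theorem~\ref{t:wate}, with $\eta$ decreased if necessary, gives consistency for constant $\delta$ and efficiency for $\delta=n^{-1/4}$.

For a concrete case, consider the ATT in a randomized trial with $e^*=q_0^*=1/2$ and two equally likely strata, on which $q_1^*=3/4$ and $1/4$. Let $\Delta_0$ be the indicator of the first stratum, let $\Delta_1=\Delta_e=0$, and let $w=(1/2,1/2)$. Then $\Delta_e^w=\pm1/15$, $\Delta_0^w=\Delta_0-4/15$, and $\mfb_w(\Delta)=2/15$.

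\appendix

\section{Proof of Lemma~\ref{l:examples}}

The function $\rho$ is even and convex, and $\rho(cz)\le c^2\rho(z)$ for $c\ge1$. Consequently,
\begin{equation}\label{e:rho}
\rho(y+z)\le2\rho(y)+2\rho(z).
\end{equation}
We also have $\frac13\min\{1,z^2\}\le\rho(z)\le\min\{z^2,|z|\}$.

\begin{proof}[Proof of Lemma~\ref{l:examples}]
Write $D=D_{\gamma,j}(U)$.

\medskip\noindent\textit{Case 1.}
Take $\Phi^t=p(1+tD)$. This belongs to $\mathcal U_j$, and Assumption~\ref{a:score} follows from $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$.

Next, $\rho(z)\le z-1+\exp(-z)$ for all $z$. For $z\le0$, the right side is at least $z^2/2$. For $z\ge0$, the claim is equivalent to $\exp(-z)\ge(2-z)/(2+z)$, which is trivial for $z\ge2$ and follows from $2\operatorname{artanh}(z/2)\ge z$ otherwise. Apply this with $z=\log(p^*/p)$, and use $\E^*[p/p^*\mid W]\le1$. This gives Assumption~\ref{a:margin} with $\kappa=1$.

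\medskip\noindent\textit{Cases 2 and 3.}
Let $d(f)=S(f)-S(f^*)-\sigma(f^*)(f-f^*)$, evaluated pointwise. As a function of $f-f^*$, it is convex and vanishes together with its derivative at zero. Its second derivative is at most $(l_+-l_-)/4$, and on $[-1,1]$ it is bounded below in terms of $l_\pm$ and $\|f^*\|_\infty$. Hence, for some $c>0$,
\begin{equation}\label{e:bregman}
c\,\rho(f-f^*)\le d(f)\le\tfrac18(l_+-l_-)(f-f^*)^2.
\end{equation}

In Case 2, $R_j(f)=\Pb[d(f)]$ and $|\ell_j(f)-\ell_j(f^*)|\le|f-f^*|$, which gives Assumption~\ref{a:margin}. Taylor's theorem gives Assumption~\ref{a:score} with $\Phi^t=f+tv$ and $B=B_0$.

In Case 3, $R_j(f)=\Pb[\int d(f)\,d\nu]$ and
\[
|\ell_j(f)-\ell_j(f^*)|\le|f-f^*|(Z,W)+l_+\int|f-f^*|(z,W)\,d\nu(z).
\]
By \eqref{e:rho}, Jensen's inequality, and $\sigma(f^*)\le l_+$,
\[
\E^*\big[\rho(\ell_j(f^*)-\ell_j(f))\mid W\big]\le2(l_++l_+^2)\int\rho(f-f^*)\,d\nu.
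\]
With \eqref{e:bregman}, this gives Assumption~\ref{a:margin}. Take $\Phi^t=f+tD-a_t(W)$, where $a_t$ is the unique function for which $\int\sigma(\Phi^t)\,d\nu=1$. Since $\sigma$ is continuous and strictly increasing, $a_t$ exists and $|a_t|\le|t|B_0$. Because $\int\sigma(f)(tD-a_t)\,d\nu=-a_t$, Taylor's theorem gives
\[
|\ell_j(\Phi^t)-\ell_j(f)-tD|\le\tfrac18l_+(2tB_0)^2.
\]
Thus Assumption~\ref{a:score} holds with $B=B_0\sqrt{l_+}$.

Finally, the comparisons with the mean square error follow from \eqref{e:bregman}. For the lower bound, use $|\sigma(f)-\sigma(f^*)|\le l_+\min\{1,|f-f^*|\}$. For the upper bound, use that $\sigma'$ is bounded below on bounded intervals.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}

The proof has three steps. First, the sum $\sum_jG_j/w_j$ increases along a run. This bounds the length of the run, and shows that no criterion can lose much more than its weight unless another gains more than its weight. Second, we prove one concentration inequality on a fixed finite set of points. Third, this inequality shows that $w_j$ is doubled only while it is smaller than a multiple of $R_j(u_j^0)+L/n$.

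We condition on $\mathcal G_n$ throughout. We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. If $g$ is fixed and $|g|\le M$ almost surely, then with conditional probability at least $1-\exp(-L)$,
\begin{equation}\label{e:bernstein}
(\P_n-\Pb)[g]\le\sqrt{\frac{2L\,\Pb[g^2]}{n}}+\frac{2ML}{n}.
\end{equation}
The definitions of $h$ and $\eps$ give
\begin{equation}\label{e:h}
h|w|\le\eps\le\frac{\zeta}{2B^2}\le\frac1{2B},\qquad h\le\frac12.
\end{equation}
In particular, the path \eqref{e:path} is well defined.

\begin{lemma}\label{l:potential}
A run with weights $w$ examines only indices $k\le N(w):=2K/(h\zeta)+1$. If it returns $\hat U$, then $G_j(\hat U)\ge-(K-1)w_j$ for every $j$.
\end{lemma}

\begin{proof}
Let $V(U)=\sum_jG_j(U)/w_j$. If the run proceeds from $U_k$ to $U_{k+1}$, then $\P_n[D^\pi(U_k)]>\zeta$. By Assumption~\ref{a:score} and \eqref{e:h},
\[
V(U_{k+1})-V(U_k)\ge h\,\P_n[D^\pi(U_k)]-B^2h^2|w|\ge\frac{h\zeta}{2}.
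\]
Since $V(U_0)=0$, every examined point satisfies $V(U_k)\ge kh\zeta/2$.

If no weight is doubled at $U_k$, then each of the $K$ terms of $V(U_k)$ is at most one. Hence $k\le2K/(h\zeta)$, which proves the first claim. At the returned point, the $K$ terms are each at most one and have nonnegative sum. Each is therefore at least $-(K-1)$.
\end{proof}

Set
\[
b_j=3R_j(u_j^0)+\frac{8\kappa L}{n}.
\]
The hypotheses imply $1/n\le2b_j\le7n$. Call $w$ \emph{admissible} if each $w_j$ has the form $2^i/n$ with an integer $i\ge0$, and $w_j\le2b_j$. Each coordinate then has at most $\log_2(14n^2)\le5\log n$ possible values. For admissible $w$, the bounds $\zeta+|w|\le8Kn$ and $\zeta\ge2\eps$ give
\begin{equation}\label{e:length}
N(w)+1=\frac{2K(\zeta+|w|)}{\eps\zeta}+2\le\frac{10K^2n}{\eps^2}.
\end{equation}

Let $\mathcal T$ be the set of triples $(\pi,w,k)$ with $\pi\in\Pi$, $w$ admissible, and $0\le k\le N(w)$. By the definition of $L$,
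\begin{equation}\label{e:count}
K|\mathcal T|\exp(-L)\le\alpha.
\end{equation}
Each triple determines a point $U_k$ through \eqref{e:path}. The set $\mathcal T$ and these points are fixed, because the recursion \eqref{e:path} involves only fixed maps.

\begin{lemma}\label{l:concentration}
With conditional probability at least $1-\alpha$, for all $(\pi,w,k)\in\mathcal T$ and all $j$,
\begin{equation}\label{e:key}
2G_j(U_k)+R_j(u_{j,k})\le b_j+w_j.
\end{equation}
\end{lemma}

\begin{proof}
Choose a triple and an index $j$. Write $g=\ell_j(u_{j,k})-\ell_j(u_j^0)$, $R=R_j(u_{j,k})$, and $R^0=R_j(u_j^0)$. By Assumption~\ref{a:score} and \eqref{e:h}, one step changes $\ell_j$ by at most $\frac32Bhw_j$. Therefore
\[
|g|\le\frac32Bw_j\Big(\frac{2K}{\zeta}+h\Big)\le M:=\frac{4BKw_j}{\zeta}.
\]
It is essential that this bound is proportional to $w_j$ and does not involve the other weights.

Since $g^2=(2+|g|)\rho(g)$, inequality \eqref{e:rho} and Assumption~\ref{a:margin} give
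\[
\Pb[g^2]\le2\kappa(2+M)(R+R^0).
\]
Apply \eqref{e:bernstein} and $2\sqrt{yz}\le y/2+2z$. With conditional probability at least $1-\exp(-L)$,
\[
(\P_n-\Pb)[g]\le\frac{R+R^0}{2}+\frac{2\kappa(2+M)L}{n}+\frac{2ML}{n}
\le\frac{R+R^0}{2}+\frac{4\kappa L}{n}+\frac{4\kappa ML}{n}.
\]
The last term is at most $w_j/2$, because $\zeta\ge32\kappa BKL/n$. Since $\P_n[g]=G_j(U_k)$ and $\Pb[g]=R^0-R$, we obtain
\[
G_j(U_k)\le\frac32R^0-\frac12R+\frac{4\kappa L}{n}+\frac{w_j}{2}.
\]
This is \eqref{e:key}. A union bound using \eqref{e:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Work on the event of Lemma~\ref{l:concentration}. We claim that the weights remain admissible. They are admissible initially. During a run with admissible weights, every examined point comes from a triple in $\mathcal T$, by Lemma~\ref{l:potential}. If $w_j$ is doubled at $U_k$, then \eqref{e:key} and $R_j\ge0$ give
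\[
2w_j<2G_j(U_k)\le b_j+w_j.
\]
Hence $w_j<b_j$, and the doubled weight is admissible.

Each weight is therefore doubled at most $\log_2(7n^2)$ times. There are at most $1+K\log_2(7n^2)\le5K\log n$ runs, and \eqref{e:length} bounds their lengths. At the returned point, \eqref{e:key} and Lemma~\ref{l:potential} give
\[
R_j(\hat u_j)\le b_j+w_j-2G_j(\hat U)\le b_j+(2K-1)w_j\le4Kb_j=r_j.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{t:est} and Corollary~\ref{c:rates}}\label{s:proof-est}

Theorem~\ref{t:main} controls the remainder in \eqref{e:identity}. The empirical process term is controlled by a second union bound over $\mathcal T$.

\begin{proof}[Proof of Theorem~\ref{t:est}]
For each triple in $\mathcal T$, let $\gamma$ be the index selected by $\pi(U_k)$. Apply \eqref{e:bernstein} to $\pm(D_\gamma(U_k)-D_\gamma(U^*))$, with $M=2KB$. By \eqref{e:count}, all these inequalities hold with conditional probability at least $1-2\alpha$. On the event of Lemma~\ref{l:concentration}, the output comes from a triple in $\mathcal T$ and belongs to $\mathcal V$. Write $(\gamma,s)=\hat\pi(\hat U)$. By \eqref{e:identity}, with conditional probability at least $1-3\alpha$,
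\begin{equation}\label{e:score-close}
\big|\P_n[D_\gamma(\hat U)]-\Omega_\gamma\big(\psi_\gamma^\circ-\Psi_\gamma(\hat U)\big)\big|\le\beta.
\end{equation}
The same argument proves \eqref{e:score-close} for any prespecified $\gamma$, outside a further event of conditional probability $2\alpha$.

For (1), the stopping rule gives $s\P_n[D(\hat U)]\le\zeta$. If the procedure stops at index zero, this quantity is nonnegative by the choice of $s$. Otherwise its value at the preceding point exceeded $\zeta$, so it is at least $-\zeta$. Thus $|\P_n[D(\hat U)]|\le\zeta$, and the second claim follows from \eqref{e:score-close}.

For (2), the stopping rule and \eqref{e:score-close} give $s(\psi_\gamma^\circ-\Psi_\gamma(\hat U))\le(\zeta+\beta)/\Omega_{\min}$. By \eqref{e:steer},
\[
\tfrac12\|\theta-\Psi(\hat U)\|_\Gamma\le s(\theta_\gamma-\psi_\gamma^\circ)+s\big(\psi_\gamma^\circ-\Psi_\gamma(\hat U)\big)\le\|\theta-\psi^\circ\|_\Gamma+\frac{\zeta+\beta}{\Omega_{\min}}.
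\]
The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rates}]
Take $\alpha=1/n$. Then $L=O(\log n)$ in (1) and $L=O(\log^2n)$ in (2). The hypotheses of Theorem~\ref{t:main} hold on $\mathcal G_n$-measurable events whose probabilities tend to one. Since $\sqrt{r_j}=O_p(\delta_j+\sqrt{L/n})$, condition \eqref{e:product} gives
\[
\beta=O_p\Big(\sum_{(j,l)\in\mathcal I}\delta_j\delta_l+\bar\delta\sqrt{L/n}+L/n\Big).
\]
Part (1) now follows from Theorem~\ref{t:est}(1).

In (2), we have $\zeta+\beta=o_p(n^{-1/2})$. By \eqref{e:anchor},
\[
\|\theta-\psi^\circ\|_\Gamma\le\|\tilde\theta-\psi^\circ\|_\Gamma+\sup_\gamma\big|(\theta'-\psi^\circ)_\gamma-(\theta'-\psi^\circ)_{\iota(\gamma)}\big|+\frac1n.
\]
The middle term is $o_p(n^{-1/2})$ by equicontinuity, because the mesh tends to zero. Theorem~\ref{t:est}(2) gives the result.
\end{proof}

\section{Proof of Theorem~\ref{t:wate}}

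We verify the hypotheses of Corollary~\ref{c:rates} and identify the oracle. Constants depend only on $\eta$ and $C_0$. Write $(d_1,d_0,d_e)=(q_1-q_1^*,q_0-q_0^*,e-e^*)$, and let $|U-U'|$ be the pointwise sum of the absolute differences of the three functions.

\begin{proof}[Proof of Theorem~\ref{t:wate}]
\textit{Step 1: risks and remainder.}
Lemma~\ref{l:examples} applies with $B_0=C_0/\eta$. That lemma and Pinsker's inequality, together with $e^*\in[2\eta,1-2\eta]$, give
\begin{equation}\label{e:risk-l2}
Q_n[d_e^2]\le CR_e,\qquad Q_n[d_1^2+d_0^2]\le CR_q
\end{equation}
for every $U$. At $U^0$, the reverse inequalities also hold. For $e$, this is part of the lemma. For $q$, the Bernoulli Kullback--Leibler divergence is at most $d_a^2/(q_a^0(1-q_a^0))$. By Markov's inequality conditional on $U^0$, the initial risks are $O_p(\delta_e^2)$ and $O_p(\delta_q^2)$.

Let $T=\lambda(e)-\lambda(e^*)-\lambda'(e)d_e$, so that $|T|\le\chi C_0d_e^2/2$. Direct calculation gives
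\begin{equation}\label{e:MN}
\begin{split}
\E^*[\sM_\lambda(U)\mid X]&=\lambda(e^*)+T,\\
\E^*[\sN_\lambda(U)\mid X]&=\tau^*\big(\lambda(e^*)+T\big)+d_e\big(c_1(e)d_1+c_0(e)d_0\big).
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{e:DMN}
\sN_\lambda(U)-\Psi_\lambda(U)\sM_\lambda(U)=D_\lambda(U)+\lambda(e)\big(\tau-\Psi_\lambda(U)\big),
\end{equation}
and the last term has mean zero under $Q_n$. Integrating against $\Pb$ yields
\begin{equation}\label{e:rem}
\Rem_\lambda(U)=Q_n\Big[\big(\tau^*-\Psi_\lambda(U)\big)T+d_e\big(c_1(e)d_1+c_0(e)d_0\big)\Big].
\end{equation}
With \eqref{e:risk-l2}, this proves the first bound in \eqref{e:product}. The set $\mathcal I$ consists of $(e,q)$, together with $(e,e)$ when $\chi=1$.

All denominators are bounded below, so
\begin{equation}\label{e:lipschitz}
\begin{split}
|\Psi_\lambda(U)-\Psi_\lambda(U')|&\le CQ_n[|U-U'|],\\
|D_\lambda(U)-D_\lambda(U')|&\le C\big(|U-U'|+Q_n[|U-U'|]\big).
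\end{split}
\end{equation}
This proves the second bound in \eqref{e:product}. A step moves $(q_1,q_0,e)$ by at most $C\eps$ uniformly, so it also changes $\P_n[D_\lambda(U)]$ by at most $C\eps$.

\medskip\noindent\textit{Step 2: uniformity in the weight.}
The functions $\sM_\lambda(U)$ and $\sN_\lambda(U)$ are linear in $\lambda$, and
\[
\lambda(u)=\lambda(\eta)+\lambda'(\eta)(u-\eta)+\int_\eta^{1-\eta}(u-v)_+\lambda''(v)\,dv.
\]
Let $\mathcal Z(\lambda)=(\P_n-P^*)[g_\lambda]$, where $g_\lambda$ is one of $\lambda(e^*)$, $\lambda(e^*)\tau^*$, $\sM_\lambda(U^*)$, and $\sN_\lambda(U^*)$. Interpret the derivative of $(u-v)_+$ as $\mathbf 1\{u>v\}$. By Fubini's theorem, for every $C^2$ function $\lambda$,
\begin{equation}\label{e:fubini}
|\mathcal Z(\lambda)|\le\|\lambda\|_{C^2}\Big(|\mathcal Z(1)|+|\mathcal Z(\cdot-\eta)|+\int_\eta^{1-\eta}\big|\mathcal Z\big((\cdot-v)_+\big)\big|\,dv\Big).
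\end{equation}
The factor in parentheses has expectation at most $Cn^{-1/2}$.

Inequality \eqref{e:fubini} also holds when $g_\lambda$ is $\sM_\lambda(U^0)-\sM_\lambda(U^*)$ or $\sN_\lambda(U^0)-\sN_\lambda(U^*)$. In these cases,
\[
g_1^2+g_{\cdot-\eta}^2+\int_\eta^{1-\eta} g_{(\cdot-v)_+}^2\,dv\le C|U^0-U^*|,
\]
because $\int|\mathbf 1\{e^0>v\}-\mathbf 1\{e^*>v\}|\,dv=|e^0-e^*|$. Given $U^0$, the factor in parentheses then has expectation at most
\begin{equation}\label{e:difference}
Cn^{-1/2}\big(P^*[|U^0-U^*|]\big)^{1/2}.
\end{equation}

\medskip\noindent\textit{Step 3: the oracle.}
By \eqref{e:DMN} at $U^*$,
\[
\Omega_\lambda(\psi_\lambda^\circ-\psi_\lambda^*)=\Omega_\lambda^*\,\P_n[D_{\full,\lambda}]+\big(\Psi_\lambda(U^*)-\psi_\lambda^*\big)\big(\Omega_\lambda-\P_n[\sM_\lambda(U^*)]\big).
\]
By Step 2, both factors in the last product are $O_p(n^{-1/2})$ uniformly over $\Lambda$. The same is true of $\Omega_\lambda-\Omega_\lambda^*$ and $\P_n[D_{\full,\lambda}]$. Hence
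\begin{equation}\label{e:oracle-linear}
\sup_{\lambda\in\Lambda}\big|\psi_\lambda^\circ-\psi_\lambda^*-\P_n[D_{\full,\lambda}]\big|=O_p(n^{-1}).
\end{equation}
Part (1) follows from Corollary~\ref{c:rates}(1).

\medskip\noindent\textit{Step 4: the anchor.}
Assume the rate conditions of (2). By \eqref{e:MN} and \eqref{e:difference}, replacing $U^0$ by $U^*$ changes $\P_n[\sM_\lambda(U^0)]$ and $\P_n[\sN_\lambda(U^0)]$ by $o_p(n^{-1/2})$, uniformly over $\Lambda$. Thus
\[
\tilde\theta_\lambda-\psi_\lambda^*=\P_n[D_{\full,\lambda}]+o_p(n^{-1/2})
\]
uniformly, and $\theta'$ has the same expansion in the auxiliary sample. In particular, $\|\tilde\theta-\psi^\circ\|_\Gamma=o_p(n^{-1/2})$.

The maps $\lambda\mapsto\psi_\lambda^*$ and $\lambda\mapsto1/\Omega_\lambda^*$ are bounded and Lipschitz on $\Lambda$. Applying \eqref{e:fubini} to differences of weights shows that $\lambda\mapsto\sqrt n\,\P_n[D_{\full,\lambda}]$ has an $O_p(1)$ Lipschitz constant for the $C^2$ norm. The same holds in the auxiliary sample. With \eqref{e:oracle-linear}, this proves the equicontinuity of $\sqrt n(\theta'-\psi^\circ)$. By the Arzel\`a--Ascoli theorem, $\Lambda$ is totally bounded in $C^2$. Corollary~\ref{c:rates}(2) and \eqref{e:oracle-linear} now prove (2) with the supremum taken over $\Gamma$. It extends to $\Lambda$ by continuity.
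\end{proof}

\section{Proof of Theorem~\ref{t:fail}}

We locate the root to first order, find the nuisance error at the root, and substitute it into the exact remainder \eqref{e:rem}. Constants may depend on $P^*$, $\lambda$, and $\Delta$, but not on $n$, $\delta$, $w$, or $t$. The symbol $\xi$ denotes a nonnegative $O_p(n^{-1/2})$ random variable that does not depend on $t$ and may be enlarged from line to line. Error terms for functions of $X$ are in the supremum norm.

\begin{proof}[Proof of Theorem~\ref{t:fail}]
By definition,
\begin{align*}
J[F^{w,*}]&=w_q\,\E^*\Big[\lambda(e^*)^2\Big(\frac{q_1^*(1-q_1^*)}{e^*}+\frac{q_0^*(1-q_0^*)}{1-e^*}\Big)\Big]\\
&\quad+w_e\,\E^*\big[e^*(1-e^*)\lambda'(e^*)^2(\tau^*-\psi^*)^2\big].
\end{align*}
Both expectations are positive, so $J[F^{w,*}]$ is bounded above and away from zero uniformly in $w$.

\medskip\noindent\textit{Step 1: the path.}
On the uniform ball of radius $\eta$ around $U^*$, the field $F^w$ is bounded and Lipschitz, uniformly in $Q_n$ and $w$. The Picard--Lindel\"of theorem gives a unique solution in this ball for $|t|\le t_0$ and $\delta\le\delta_0$, provided $t_0$ and $\delta_0$ are small. Since $|\Psi(U^*)-\psi^*|\le\xi$,
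\begin{equation}\label{e:path-expansion}
\|U_t-U^*\|_\infty\le C(\delta+|t|),\qquad
U_t-U^*=\delta\Delta+tF^{w,*}+O(\delta^2+t^2+\xi).
\end{equation}

Let $\Xi(t)=(\P_n-\Pb)[D(U_t)-D(U^*)]$. The path is fixed, so \eqref{e:lipschitz} gives $\E[\Xi(0)^2]\le C\delta^2/n$. The map $t\mapsto D(U_t)$ is continuously differentiable with bounded derivative, so $\E\int_{-t_0}^{t_0}\Xi'(t)^2\,dt\le C/n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:noise}
|\Xi(t)|\le(\delta+|t|^{1/2})\,\xi\qquad\text{for all }|t|\le t_0.
\end{equation}

\medskip\noindent\textit{Step 2: the root.}
Let $J_n$ be defined as $J$, with $Q_n$ and $\Psi(U^*)$ in place of $\E^*$ and $\psi^*$. Taylor's theorem gives
\[
\Omega\big(\Psi(U)-\Psi(U^*)\big)=J_n[U-U^*]+O(\|U-U^*\|_\infty^2).
\]
The values of $J_n$ and $J$ at $\Delta$ and at $F^{w,*}$ differ by at most $\xi$. Also $|\P_n[D(U^*)]|\le\xi$. Combining these facts with \eqref{e:identity}, \eqref{e:rem}, \eqref{e:path-expansion}, and \eqref{e:noise}, we find
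\[
\P_n[D(U_t)]=-\delta J[\Delta]-tJ[F^{w,*}]+O(\delta^2+t^2+\xi).
\]

Decrease $t_0$ so that the $O(t^2)$ term is at most $|t|J[F^{w,*}]/2$, and then decrease $\delta_0$. With probability tending to one, the score is positive at $-t_0$ and negative at $t_0$, so it has a root. Every root satisfies $|\hat t|\le C(\delta+\xi)$, and hence
\[
\hat t=-\delta\frac{J[\Delta]}{J[F^{w,*}]}+O(\delta^2+\xi),\qquad
U_{\hat t}-U^*=\delta\Delta^w+O(\delta^2+\xi).
\]

\medskip\noindent\textit{Step 3: the bias.}
At a root, \eqref{e:identity} becomes
\[
\Psi(U_{\hat t})-\psi^\circ=\big(\Rem(U_{\hat t})+\Xi(\hat t)\big)/\Omega.
\]
In \eqref{e:rem}, we have $T=-\frac12\lambda''(e^*)d_e^2+O(|d_e|^3)$. Substitute the expansion of $U_{\hat t}-U^*$. Then replace $Q_n$ by $\E^*$ and $\Omega$ by $\Omega^*$ in the leading term, at a cost of $O(\delta^2\xi)$. This gives
\[
\Rem(U_{\hat t})/\Omega=\delta^2\mfb_w(\Delta)+O(\delta^3+\delta\xi+\xi^2).
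\]
By \eqref{e:noise}, $|\Xi(\hat t)|\le C(\delta^{1/2}\xi+\xi^{3/2})$. Young's inequality gives $\delta^{1/2}\xi\le\delta^3+\xi^{6/5}$, so all error terms together are at most $C\delta^3+o_p(n^{-1/2})$. With \eqref{e:oracle-linear}, this proves (1).

\medskip\noindent\textit{Step 4: the bias does not vanish.}
Write $\vartheta_w=J[\Delta]/J[F^{w,*}]$. For (2), take $\Delta=(1+MF_e^*,\,MF_e^*,\,0)$ with $M>0$. Then $J[\Delta]=\Omega^*$. Hence $\vartheta_w$ does not depend on $M$, and it is bounded above and away from zero. Since $\Delta_e^w=-\vartheta_ww_eF_e^*$ and $c_1(e)+c_0(e)=\lambda(e)/(e(1-e))$,
\[
\Omega^*\mfb_w(\Delta)=-M\vartheta_ww_e\,\E^*\Big[\frac{\lambda(e^*)(F_e^*)^2}{e^*(1-e^*)}\Big]+O(1),
\]
where the last term is bounded uniformly in $M$ and $w$. The expectation is positive, so a sufficiently large $M$ proves (2).

For (3), we have $\lambda(e)=e$, $c_1=0$, $c_0(e)=1/(1-e)$, and $\lambda''=0$. Take $\Delta=(0,\,0,\,F_e^*+Me^*)$. Since $\E^*[e^*(\tau^*-\psi^*)]=0$,
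\[
J[\Delta]=\E^*\big[e^*(1-e^*)(\tau^*-\psi^*)^2\big]>0.
\]
Again $\vartheta_w$ does not depend on $M$, and it is bounded above and away from zero. Now $\Delta_0^w=\vartheta_ww_q|F_0^*|$, so
\[
\Omega^*\mfb_w(\Delta)=M\vartheta_ww_q\,\E^*\Big[\frac{e^*|F_0^*|}{1-e^*}\Big]+O(1),
\]
uniformly in $M$ and $w$. A sufficiently large $M$ proves (3).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Balzer}
L.~Balzer, J.~Ahern, S.~Galea, and M.~J. van der Laan.
Estimating effects with rare outcomes and high dimensional covariates: knowledge is power.
\emph{Epidemiologic Methods} 5 (2016), 1--18.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CLearner}
T.~Cai, Y.~Fonseca, K.~Hou, and H.~Namkoong.
Constrained learning for causal inference. arXiv:2405.09493.

\bibitem{CesaBianchi}
N.~Cesa-Bianchi and G.~Lugosi.
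\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{DML}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural parameters.
\emph{The Econometrics Journal} 21 (2018), C1--C68.

\bibitem{KDPE}
B.~Cho, Y.~Mukhin, K.~Gan, and I.~Malenica.
Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. arXiv:2306.08598.

\bibitem{tmlePackage}
S.~Gruber and M.~J. van der Laan.
R package \texttt{tmle}, version 2.0.1.1 (2024), documentation of \texttt{oneStepATT}.

\bibitem{Multicalibration}
\'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum.
Multicalibration: calibration for the (computationally-identifiable) masses.
\emph{International Conference on Machine Learning}, 2018.

\bibitem{JinSyrgkanis}
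J.~Jin and V.~Syrgkanis.
Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

\bibitem{LiGan}
D.~Li and K.~Gan.
Targeted maximum likelihood learning: an optimization perspective.
\emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{LLM}
Y.~Liu, P.~Lopatto, and I.~Malenica.
One-step TMLE for weighted average treatment effects. arXiv:2604.00198.

\bibitem{Rytgaard}
H.~C.~W. Rytgaard and M.~J. van der Laan.
One-step TMLE for targeting cause-specific absolute risks and survival curves. arXiv:2107.01537.

\bibitem{TchetgenShpitser}
E.~J. Tchetgen Tchetgen and I.~Shpitser.
Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis.
\emph{The Annals of Statistics} 40 (2012), 1816--1845.

\bibitem{Calibration}
L.~van der Laan, A.~Luedtke, and M.~Carone.
Doubly robust inference via calibration. arXiv:2411.02771.

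\bibitem{vdLFinite}
M.~J. van der Laan.
Finite sample inference for targeted learning. arXiv:1708.09502.

\bibitem{vdLHAL}
M.~J. van der Laan.
A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso.
\emph{The International Journal of Biostatistics} 13 (2017).

\bibitem{vdLGruber}
M.~J. van der Laan and S.~Gruber.
One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels.
\emph{The International Journal of Biostatistics} 12 (2016), 351--378.

\bibitem{vdLRubin}
M.~J. van der Laan and D.~Rubin.
Targeted maximum likelihood learning.
\emph{The International Journal of Biostatistics} 2 (2006), Article 11.

\bibitem{vdVDvdL}
A.~W. van der Vaart, S.~Dudoit, and M.~J. van der Laan.
Oracle inequalities for multi-fold cross validation.
\emph{Statistics \& Decisions} 24 (2006), 351--371.

\bibitem{WangLiuYang}
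Y.~Wang, Y.~Liu, and S.~Yang.
Rate doubly robust estimation for weighted average treatment effects.
\emph{Journal of Causal Inference} 13 (2025), 20240073.

\bibitem{Mediation}
Z.~Wang, L.~van der Laan, M.~Petersen, T.~Gerds, K.~Kvist, and M.~J. van der Laan.
Targeted maximum likelihood based estimation for longitudinal mediation analysis. arXiv:2304.04904.

\end{thebibliography}

\end{document}
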